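# THE SMOOTHNESS OF CONVEX TRACE FUNCTIONS ON NONSYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular cone trace functions are convex under a monotone condition, but in general they have a kink on the axis. We ask how smooth convex trace functions can be on a given cone when its finitely many spectral values may be chosen freely, subject to homogeneity and translation along an axis. For tame cones in $\mathbb R^3$, we give a necessary and sufficient boundary condition for class $C^k$. The exponential cone allows $C^2$ but not $C^3$. In every dimension $n\ge3$, the $p$-order cone with $1<p<\infty$ allows class $C^k$, $k$ finite, exactly when $k<2p$ or $p$ is an integer. For the exponential cone, and for the $p$-order and three-dimensional power cones other than the second-order cone, no such choice makes the logarithmic trace barrier self-concordant.

2020 *Mathematics Subject Classification.* 26B05, 26B25, 52A20, 90C25.

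*Key words and phrases.* Nonsymmetric cone, trace function, convexity, differentiability.

## 1. Introduction

For an angle $\theta\in(0^\circ,90^\circ)$, the circular cone in $\mathbb R^n$ is
$$\mathcal L_\theta:=\{x=(t,y)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge\|y\|\cot\theta\}.\tag{1.1}$$
The angle $45^\circ$ gives the second-order cone. Zhou and Chen [14] attach to $x$ the spectral values
$$\lambda_1(x)=t-\|y\|\cot\theta,\qquad \lambda_2(x)=t+\|y\|\tan\theta,\tag{1.2}$$
and a scalar function $f$ then has the trace function $f(\lambda_1(x))+f(\lambda_2(x))$.

Chen, Liao and Pan [4] prove the convexity of trace functions for the second-order cone, and Chang and Chen [3] prove it for symmetric cones. Bauschke, Güler, Lewis and Sendov [2] cover all hyperbolicity cones, where the spectral values are the roots of a hyperbolic polynomial.

For (1.2), Wu, Chang and Lin [13] show that a convex $C^2$ function has a convex trace on $\mathcal L_\theta$ if it is decreasing and $\theta\le45^\circ$, or increasing and $\theta\ge45^\circ$. Their proof has to work around the axis $y=0$, where differentiability is lost. They close by suggesting that further nonsymmetric cones be approached through suitable decomposition formulas. Decompositions for the $p$-order, power and exponential cones are studied in [8, 10].

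Penalty and barrier methods need derivatives as well as convexity. We therefore ask: *how much smoothness can the best choice of spectral values give on a prescribed cone?* To compare all choices at once, we keep only the most basic properties of (1.2).

**Definition 1.1.** Let $K\subset\mathbb R^n$, $n\ge3$, be a closed pointed convex cone with an *axis* $e\in\operatorname{int}K$. A *system of spectral values* of rank $r$ consists of functions $\lambda_1\le\dots\le\lambda_r$ on $\mathbb R^n$ such that
$$\lambda_i(sx+te)=s\lambda_i(x)+t\quad(s\ge0,\ t\in\mathbb R),\qquad K=\{x\mid\lambda_1(x)\ge0\}.\tag{1.3}$$
Its *trace functions*, and its *barrier* on $\operatorname{int}K$, are
$$f^{\rm tr}(x):=\sum_{i=1}^r f(\lambda_i(x)),\qquad F(x):=-\sum_{i=1}^r\ln\lambda_i(x).\tag{1.4}$$
The system is *convex* if $f^{\rm tr}$ is convex for every convex $f:\mathbb R\to\mathbb R$, and *half-convex* if this holds for every nonincreasing convex $f$. It is *of class $C^k$* if $f^{\rm tr}\in C^k(\mathbb R^n)$ for every $f\in C^\infty(\mathbb R)$.

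For $\theta<45^\circ$, the system (1.2) is half-convex and not of class $C^1$. A cone $\{t\ge h(y)\}$ with $h$ a norm always has the convex system $t\mp h(y)$, but this is of class $C^2$ only if $h^2$ is a quadratic form. Hyperbolicity cones have convex systems of class $C^\infty$ by [2].

For the cones in the following table, we know of no earlier convex system of class $C^2$. We determine exactly which classes occur. For the $p$-order cone, the systems are constructed with its usual axis.

| Cone | A convex system of class $C^k$ exists iff |
|---|---|
| $p$-order cone in $\mathbb R^n$, $1<p<\infty$, $p\notin\mathbb N$ | $k<2p$ |
| $p$-order cone in $\mathbb R^n$, $p=3,4,\dots$ | $k<\infty$ |
| power cone in $\mathbb R^3$, $\frac13<\alpha<\frac23$, $\alpha\ne\frac12$ | $k\le3$ |
| power cone in $\mathbb R^3$, $0<\alpha\le\frac13$ or $\frac23\le\alpha<1$ | $k\le2$ |
| exponential cone | $k\le2$ |

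These results rest on a condition on the contact between $K$ and its tangent lines. It is necessary in every dimension (Theorem 2.5) and sufficient for tame cones in $\mathbb R^3$ (Theorem 3.4). The $p$-order cones of higher dimension need a further construction (Theorem 3.5). We also show that no cone in the table has a self-concordant barrier of the form (1.4).

The necessity proof borrows two standard devices from the perturbation theory of real-rooted polynomials [1, 12]: splitting off a cluster of roots, and reading its size from the sum of squares. That theory passes from the coefficients to the roots. Our construction goes the other way, since one root is prescribed and the others must be found under convexity constraints.

## 2. The contact condition

From now on $k\ge2$ is an integer and "smooth" means $C^\infty$. "Homogeneous" means positively homogeneous, of degree one unless another degree is given. We write $A\asymp B$ if $cB\le A\le CB$ near $s=0$ for some constants $c,C>0$.

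Choose linear coordinates $x=(t,y)$ with $e=(1,0)$ and $t>0$ on $K\setminus\{0\}$. Then $K=\{t\ge h(y)\}$, where $h$ is a *gauge*, that is, a sublinear function which is positive off the origin.

A *family* is a finite list $\eta=(\eta_1,\dots,\eta_r)$ of homogeneous functions of $y$, with repetitions allowed. Its *top* is $\max_i\eta_i$ and its *power sums* are $P_j=\sum_i\eta_i^j$. We write $S_l(y)$ for the sum of the $l$ largest values $\eta_i(y)$. By (1.3), the systems for $(K,e)$ are exactly the increasing rearrangements of $t-\eta_i(y)$, where $\eta$ is a family with top $h$.

We call a family *half-convex* if $\sum_i(\eta_i(y)-t)_+$ is convex in $(t,y)$. A union of half-convex families, counted with multiplicity, is half-convex. The first lemma collects standard facts on majorization.

**Lemma 2.1.**

(1) *A family is half-convex if and only if every $S_l$ is convex.*

(2) *Let $\eta$ be half-convex with values in an interval $I$. If $\Phi(a,w)$ is jointly convex and nondecreasing in $a\in I$, then $\sum_i\Phi(\eta_i(y),w)$ is convex in $(y,w)$.*

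(3) *A system is half-convex if and only if its family is. If moreover $P_1$ is linear, the system is convex.*

*Proof.* Part (1) follows from the identities
$$\sum_i(\eta_i-t)_+=\max_{0\le l\le r}(S_l-lt),\qquad S_l=\min_t\Big(lt+\sum_i(\eta_i-t)_+\Big).$$

For (2), arrange the values decreasingly. By (1), the vector $\eta(\tau y+(1-\tau)y')$ is weakly majorized by $\tau\eta(y)+(1-\tau)\eta(y')$. Sums of a nondecreasing convex function respect weak majorization [9], and the joint convexity of $\Phi$ then gives the claim.

For (3), use $f(\tau)=(-\tau)_+$ in one direction and $\Phi(a,t)=f(t-a)$ in the other. The last assertion holds because, on a bounded interval, any convex $f$ is the sum of a linear function and a nonincreasing convex function. □

The next lemma is a variant, with parameters, of a consequence of Glaeser's theorem on symmetric functions [6]. We give a direct proof.

**Lemma 2.2.** *Let $\eta_1,\dots,\eta_r$ be functions on an open set $U$ with values in an open interval $I$, and suppose that $P_1,\dots,P_r$ are $C^k$. If $\partial_a^N\Psi\in C^k(I\times U)$ for every $N\ge0$, then $\sum_i\Psi(\eta_i(w),w)$ is $C^k$ on $U$.*

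*Proof.* The polynomial $D(\zeta,w)=\prod_i(\zeta-\eta_i(w))$ has $C^k$ coefficients. For $w$ in a small closed ball, its roots stay in a compact interval $J\subset I$. Cut $\Psi$ off outside a neighborhood of $J$ and expand it in a Fourier series $\sum_\nu c_\nu(w)\exp(\mathrm i c\nu a)$. The $C^k$ norms of the $c_\nu$ decay faster than any power of $|\nu|$. Moreover,
$$\sum_i\exp(\mathrm ic\nu\eta_i(w))=\frac1{2\pi\mathrm i}\oint\exp(\mathrm ic\nu\zeta)\frac{\partial_\zeta D(\zeta,w)}{D(\zeta,w)}\,d\zeta,$$
where the contour runs at distance $(1+|\nu|)^{-1}$ from $J$. On this contour the exponential is uniformly bounded and $|D|\ge(1+|\nu|)^{-r}$. So the $C^k$ norm of the integral grows at most polynomially in $|\nu|$, and the series for $\sum_i\Psi(\eta_i(w),w)$ converges in $C^k$. □

**Corollary 2.3.** *For a system of rank $r$, the following are equivalent: it is of class $C^k$; its barrier is $C^k$ on $\operatorname{int}K$; all its power sums are $C^k$ on $\mathbb R^{n-1}$. If these hold with $k\ge r$, then $\prod_i\lambda_i$ is a hyperbolic polynomial and $F$ is self-concordant.*

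*Proof.* The first and third statements are equivalent by Lemma 2.2 and the choice $f(\tau)=(-\tau)^j$. For $t>h(y)$ we have $\exp(-F)=\prod_i(t-\eta_i(y))$. The coefficients of this polynomial are recovered locally by interpolation at large values of $t$, so the second and third statements are equivalent.

A $C^j$ function which is homogeneous of degree $j$ is a polynomial. Hence $\prod_i\lambda_i$ is a polynomial when $k\ge r$, and it is real-rooted along $e$. The negative logarithm of such a polynomial is self-concordant by Güler [7]. □

Thus only hyperbolicity cones have systems of class $C^\infty$. For finite $k$ we look at the boundary. Given $x\in\partial K\setminus\{0\}$ and $d\in\mathbb R^n$, define the *gap*
$$g(s):=\min\{t\mid x+sd+te\in K\}.\tag{2.1}$$
It is convex and $g(0)=0$. The line $x+sd$ is *tangent* if $g(s)=o(|s|)$ as $s\to0$. The half-line $s\ge0$ is *tangent* if this holds as $s\downarrow0$. Along a tangent line or half-line we have $g\ge0$ and $g(s)\asymp\operatorname{dist}(x+sd,K)$, so the next definition does not depend on $e$.

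**Definition 2.4.** The cone $K$ satisfies the *contact condition of order $k$* if

(i) on every tangent line, either $g(s)=o(|s|^{k/2})$, or $g(s)\asymp|s|^m$ for some integer $m\ge2$;

(ii) when $k\ge3$, we have $g(s)=O(s^{3/2})$ on every tangent half-line.

Every cone satisfies the condition of order $2$. At a point where $\partial K$ is smooth, the condition holds for every $k$ by Taylor's formula.

**Theorem 2.5.** *Suppose that $(K,e)$ has a system whose barrier $F$ is convex and $C^k$.*

(1) *Part* (i) *of the contact condition holds.*

(2) *If the system is half-convex, part* (ii) *holds as well.*

(3) *If a positive multiple of $F$ is self-concordant, then on every tangent line either $g(s)\asymp s^2$ or $g$ vanishes near $0$.*

*Proof.* Put $\mu_i(s)=-\lambda_i(x+sd)$. These functions are continuous, and $g=\mu_1\ge\mu_2\ge\cdots$. Let $\kappa$ be the number of them that vanish at $s=0$, and set
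$$q_j(s)=\sum_{i\le\kappa}\mu_i(s)^j,\qquad F_0(t,s)=-\sum_{i\le\kappa}\ln(t-\mu_i(s)),\qquad F_1(t,s)=-\sum_{i>\kappa}\ln(t-\mu_i(s)).$$
Then $F(x+sd+te)=F_0+F_1$. Lemma 2.2, with cutoff functions in $a$, shows that $q_j$ is $C^k$ near $0$ and that $F_1$ is $C^k$ near $(0,0)$.

(1) Let the line be tangent. From $q_1\le\kappa g=o(|s|)$ and $q_1(0)=0$ we get $q_1'(0)=0$. For $i\le\kappa$ we have $q_1-(\kappa-1)g\le\mu_i\le g$, so $\mu_i=o(|s|)$. For fixed small $t>0$ it follows that $F_0(t,s)=-\kappa\ln t+q_1(s)/t+o(s^2)$. With $A:=q_1''(0)$, this gives
$$\partial_sF_0(t,0)=0,\qquad\partial_s^2F_0(t,0)=A/t.\tag{2.2}$$
For small $s$ and small $t>g(s)$, the gradient inequality for $F$ now reads
$$F_0(t,s)\ge-\kappa\ln t-\big[F_1(t,s)-F_1(t,0)-s\,\partial_sF_1(t,0)\big]\ge-\kappa\ln t-\ln2 .$$
In other words, $\prod_{i\le\kappa}(t-\mu_i(s))\le2t^\kappa$. If $t>2g(s)$, every factor is at least $t/2$, and so $t-\mu_\kappa(s)\le2^\kappa t$. Letting $t\downarrow2g(s)$, we obtain $-\mu_\kappa\le2^{\kappa+1}g$. Therefore
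$$q_2\asymp g^2 .$$
Since $q_2$ is nonnegative and $C^k$, either $q_2=o(|s|^k)$, or $q_2\sim cs^{2m}$ with $c>0$ and $m$ an integer. In the second case $m\ge2$, because $g=o(|s|)$.

(2) Let $k\ge3$ and let the half-line be tangent. Each sum $\mu_1+\dots+\mu_l$ is convex. Hence for $s\ge0$ and $i,l\le\kappa$ we can write
$$\mu_i(s)=a_is+\varepsilon_i(s),\qquad\varepsilon_i=o(s),\qquad E_l:=\varepsilon_1+\dots+\varepsilon_l\ge0,$$
where $0=a_1\ge\dots\ge a_\kappa$ and $\varepsilon_1=g$. As $q_1$ and $q_2$ are $C^3$, we have $E_\kappa=O(s^2)$ and $q_2-s^2\sum a_i^2=O(s^3)$. Summation by parts gives
$$\sum_{i\le\kappa}a_i\varepsilon_i=\sum_{l<\kappa}(a_l-a_{l+1})E_l+a_\kappa E_\kappa\ge-Cs^2 .$$
Consequently
$$g^2\le\sum\varepsilon_i^2=q_2-s^2\sum a_i^2-2s\sum a_i\varepsilon_i\le C's^3 .$$

(3) The Dikin ellipsoids of a self-concordant barrier lie in its domain [11, Theorem 2.1.1]. So there is $c>0$ such that $x'+w\in K$ whenever $x'\in\operatorname{int}K$ and $w^T\nabla^2F(x')w\le c$. Take $x'=x+te$ and $w=sd$, and let $B>0$ bound $\partial_s^2F_1$ near $(0,0)$. By (2.2), for small $t>0$,
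$$s^2(A/t+B)\le c\quad\Longrightarrow\quad g(s)\le t .$$
If $A\le0$, then $g(s)=0$ for $s^2\le c/B$. If $A>0$, the choice $t=2As^2/c$ gives $g=O(s^2)$, while $\kappa g\ge q_1\sim As^2/2$. □

## 3. The construction of spectral values

Call a family *admissible* if its members are continuous, it is half-convex, and all its power sums are $C^k$ off the origin. Unions of admissible families are admissible. To check that a continuous function on $\mathbb R^{n-1}$ is convex, it is enough to check local convexity off the origin, since $n-1\ge2$.

We first show that a kink on the axis can be removed to order $k$ by adding spectral values.

**Theorem 3.1.** *If $h$ is the top of an admissible family, then $(K,e)$ has a convex system of class $C^k$. In particular, this holds whenever $h$ is $C^k$ off the origin.*

*Proof.* Fix $\delta>0$ with $\delta\|y\|\le h(y)$. Add many copies of $\delta\|y\|$ to the family, and then add the negative of the sum of all members. With enough copies, the last member is everywhere the smallest. By Lemma 2.1(1), the enlarged family is admissible with top $h$, and now $P_1=0$.

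Choose numbers $a_1>\dots>a_k$ in $(-\delta,\delta)$, placed symmetrically about $0$. The map $b\mapsto(\sum_ib_i^j)_{j=1}^k$ is a local diffeomorphism at $a$, by Vandermonde's determinant. For a large integer $N$, the equations
$$\sum_{i=1}^kb_i(y)^j=\sum_{i=1}^ka_i^j-\frac1NP_j\Big(\frac y{\|y\|}\Big),\qquad j=1,\dots,k,\tag{3.1}$$
therefore have a solution $b(y)$ near $a$. As $N\to\infty$, it tends to $a$ in $C^k$ on the unit sphere.

Put $\zeta_i(y)=\|y\|b_i(y)$. For large $N$ we have $h\ge\zeta_1\ge\dots\ge\zeta_k$, and $\sum_i\zeta_i=0$. For $l<k$, the sum $\zeta_1+\dots+\zeta_l$ is $C^2$-close on the sphere to $(a_1+\dots+a_l)\|y\|$, whose coefficient is positive. Both Hessians annihilate $y$, and the second is positive definite on $y^\perp$. Hence the sum is convex, and $\zeta$ is admissible.

Add $N$ copies of $\zeta$ to the family. For $j\le k$, the new $j$th power sum is $N(\sum_ia_i^j)\|y\|^j$ by (3.1). This is a polynomial, since the coefficient vanishes for odd $j$. For $j>k$, the power sum is homogeneous of degree $j$ and $C^k$ off the origin, hence $C^k$ everywhere. Lemma 2.1(3) and Corollary 2.3 finish the proof. □

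Next we treat singular boundary rays, starting with $n=3$. Given an orthonormal basis $u,v$ of $\mathbb R^2$, write $y=zu+sv$. All estimates in $s$ below refer to the line $z=1$.

We call $(K,e)$ *tame* if $h$ is smooth off finitely many rays $\mathbb R_+u$ and, for each of them, every derivative of $s\mapsto h(u+sv)$ is monotone on some interval on each side of $0$. A cone described by finitely many inequalities in polynomials, real powers, $\exp$ and $\ln$ is tame for every axis. Indeed, the functions of one variable definable from such data are piecewise analytic and monotone [5].

For a function $R$ which is smooth for small $s\ne0$, write $R=O_*(|s|^a)$ if $R^{(j)}=O(|s|^{a-j})$ for all $j\ge0$. Define $o_*$ likewise. These symbols multiply in the usual way, and a function which is $o_*(|s|^k)$ extends to a $C^k$ function at $0$. If every derivative of $R$ is monotone near $0$ on each side, then
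$$R=O(|s|^a)\ \Rightarrow\ R=O_*(|s|^a),\qquad R=o(|s|^a)\ \Rightarrow\ R=o_*(|s|^a).\tag{3.2}$$
This follows by induction, because $R^{(j+1)}(s)$ lies between the difference quotients of $R^{(j)}$ from $s/2$ to $s$ and from $s$ to $2s$.

We also use a homogeneous form of the familiar regularized maximum. Fix a smooth convex $\psi$ with $\psi(\tau)=\max\{\tau,1\}$ outside $(0,2)$. Put $M(a,b)=b\psi(a/b)$ for $b>0$, and $M(a,0)=a_+$. Then $M$ is sublinear, nondecreasing in each variable, and smooth for $b>0$. It satisfies
$$M=b\ \text{ if }a\le0,\qquad M=a\ \text{ if }a\ge2b,\qquad b\le M\le\max\{a,2b\}.$$

**Lemma 3.2.** *Let $\phi$ be convex and positive near $s=0$, and smooth for $s\neq0$. Let $h_\tau$ be the maximum of the linear functions on $\mathbb R^2$ whose restrictions to $z=1$ support $\phi$ at some point of $[-\tau,\tau]$. For all small $\varepsilon,\delta>0$ there is a gauge $H\le\max\{h_\varepsilon,2\delta\|\cdot\|\}$ which is smooth off $\mathbb R_+u$ and satisfies $H(u+sv)=\phi(s)$ for small $s$.*

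*Proof.* Let $0<\tau\le\varepsilon$. On the sector $|s|\le\tau z$ we have $h_\tau=z\phi(s/z)$. On the sector $\pm s\ge\tau|z|$, the function $h_\tau$ is the linear function supporting $\phi$ at $\pm\tau$. For small $\varepsilon$, all the linear functions involved are positive at the nonzero points of $|s|\le\varepsilon z$. Hence $h_\tau$ is negative at the nonzero points of the opposite sector.

Let $\omega$ be a smooth probability density supported in $(\varepsilon/2,\varepsilon)$, and put $\bar h=\int h_\tau\,\omega(\tau)\,d\tau$. Then $\bar h$ is sublinear and $\bar h\le h_\varepsilon$. On $z=1$ it equals $\phi$ near $0$, and for $s\ne0$ its second derivative is $\phi''(s)\int_{|s|}^\infty\omega$, read as $0$ for $|s|\ge\varepsilon$. So near every point off $\mathbb R_+u$, the function $\bar h$ is either smooth or negative. The gauge $H=M(\bar h,\delta\|\cdot\|)$ has the required properties. □

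Call a family *good at $u$* if it is half-convex, its members are continuous and are smooth off $\mathbb R_+u$, and each power sum has the form
$$P_j(u+sv)=\text{(a smooth function)}+o_*(|s|^k).\tag{3.3}$$
Such a family is admissible.

**Lemma 3.3.** *Let $(K,e)$ be tame and satisfy the contact condition of order $k$. For every orthonormal basis $u,v$ there is a family, good at $u$, whose top is at most $h$ and equals $h$ at $u+sv$ for all small $s\ge0$. If $h$ is differentiable at $u$, the top can be taken to be the gauge $H$ of Lemma 3.2 for $\phi(s)=h(u+sv)$.*

*Proof.* Let $\ell_+$ and $\ell_-$ be the linear functions which restrict to the right and left tangents of $\phi$ at $0$. If $\ell_+\ne\ell_-$, replace $\phi$ by its right tangent for $s<0$. In either case, the linear functions supporting $\phi$ are subgradients of $h$. So Lemma 3.2 gives a gauge $H\le h$.

Put $G=H-\ell_+$, which is sublinear and nonnegative. The pair $\ell_+\pm G$ has top $H$ and sum $2\ell_+$, so it is half-convex. By the contact condition, one of the following four cases occurs. In the last three we may assume that $\mathbb R_+u$ is a singular ray of $h$, so that (3.2) applies to $G$.

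**Case 1.** *$h$ is smooth at $u$.* Take the family consisting of $H$ alone.

**Case 2.** *$G=o(|s|^{k/2})$.* Then $G^2=o_*(|s|^k)$. The power sums of the pair $\ell_+\pm G$ are polynomials in $\ell_+$ and $G^2$, so this pair is good.

In the remaining cases, $\chi$ denotes a smooth cutoff on $\mathbb R^2\setminus\{0\}$ with values in $[0,1]$. It is homogeneous of degree $0$, equal to $1$ near $u$, and supported in a thin sector around $u$.

**Case 3.** *$\ell_+=\ell_-$ and $G\asymp|s|^m$ for an integer $m\ge2$.* Apply Lemma 3.2 to $1+|s|^m$ and subtract $z$. This gives a sublinear $\rho\ge0$ which is smooth off $\mathbb R_+u$ and equals $|s|^m/z^{m-1}$ on an open sector around $u$. Choose $\chi$ supported in that sector.

The zero sets of $G$ and $\rho$ are convex cones containing $u$. They contain neither $-u$ nor any $u+sv$ with small $s\ne0$, so both equal $\mathbb R_+u$. Hence $q=G/\rho$ lies between two positive constants, and $q=O_*(1)$.

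Fix $\inf q>a_1>\dots>a_k>0$. For a large integer $N$, use the inverse function theorem to solve
$$\sum_ib_i^{2j}=\sum_ia_i^{2j}-\frac1N\chi q^{2j},\qquad j=1,\dots,k.\tag{3.4}$$
Then $0<b_i<\inf q$, and $b_i=a_i$ off the support of $\chi$. On the support we have $b_i=O_*(1)$ and $|b_i-a_i|+|sb_i'|+|s^2b_i''|\le C/N$, with $C$ independent of $N$. There, for $s\ne0$ and large $N$,
$$(\rho b_i)''\ge\big(m(m-1)a_i-C'/N\big)|s|^{m-2}>0,$$
and $(\rho b_i)'\to0$ as $s\to0$. So $\rho b_i$, extended by $0$ on $\mathbb R_+u$, is sublinear, and $0\le\rho b_i\le G$.

Take the pair $\ell_+\pm G$ together with $N$ copies of each pair $\ell_+\pm\rho b_i$. This family is half-convex with top $H$. Its power sums are polynomials in $\ell_+$ and the functions $G^{2j}+N\sum_i(\rho b_i)^{2j}$. For $j\le k$, these functions are constant multiples of $s^{2mj}$ near $0$, by (3.4). For $j>k$, they are $O_*(|s|^{2mj})$, hence $o_*(|s|^k)$. Thus (3.3) holds.

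**Case 4.** *$\ell_+\ne\ell_-$ and $G=O(|s|^{3/2})$.* Write $\ell_\pm=\ell\pm cs$ with $\ell$ linear and $c>0$. Let $\pi_j$ be the polynomial $\pi_j(q)=(1+\sqrt q)^j+(1-\sqrt q)^j$. Fix distinct $a_1,\dots,a_k\in(-\frac12,\frac12)$. Near $q=0$ there are analytic functions $\beta_i$ with $\beta_i(0)=a_i$ and
$$\pi_j(q)+\sum_i\beta_i(q)^j=2+\sum_ia_i^j,\qquad j=1,\dots,k.\tag{3.5}$$

Now let $q=\chi G^2/(cs)^2$, extended by $0$ where $s=0$. Then $q=O_*(|s|)$. If the support of $\chi$ is thin enough, $q$ is so small that $|\beta_i(q)|<\frac12$ everywhere. Put $\zeta_i=\ell+cs\,\beta_i(q)$.

Near $u$, the power sums of the family $\{\ell_+\pm G,\zeta_1,\dots,\zeta_k\}$ are polynomials in $\ell$ and the functions
$$(cs)^j\Big(\pi_j(q)+\sum_i\beta_i(q)^j\Big).$$
These are constant multiples of $s^j$ for $j\le k$, by (3.5), and they are $O_*(|s|^j)$ for $j>k$. So (3.3) holds.

It remains to restore half-convexity by adding members which are smooth off the origin. The function $\zeta_i$ is linear off the support of $\chi$, and on $z=1$ it is affine up to a term $O_*(s^2)$. Hence $\zeta_i+C\|y\|$ is convex for some $C$. Put
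$$\sigma_\pm=\ell\pm\tfrac12cs+\delta(\|y\|-z).$$
The gauge $h$ is the support function of a planar convex body which has the edge $[\ell_-,\ell_+]$ with outer normal $u$. Each $\sigma_\pm$ is the support function of a disc of radius $\delta$, touching this edge from inside at a relative interior point. For small $\delta$ we therefore have
$$\zeta_i\le\max\{\sigma_+,\sigma_-\}\le h .$$

Choose an integer $N\ge C/\delta$, so that $\zeta_i+N\sigma_+$ and $\zeta_i+N\sigma_-$ are convex. Consider the family formed by one $\zeta_i$ and $N$ copies of each of $\sigma_+$ and $\sigma_-$. By the last inequality, its $l$ largest values can always be chosen either to omit $\zeta_i$, or to include all copies of $\sigma_+$ or all copies of $\sigma_-$. Every such choice has a convex sum. So each $S_l$ is a maximum of convex functions, and this family is half-convex.

The union of these $k$ families with the pair $\ell_+\pm G$ is the required family. □

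We can now answer the question in dimension three.

**Theorem 3.4.** *Let $K\subset\mathbb R^3$, let $(K,e)$ be tame, and let $k\ge2$ be an integer. The following are equivalent.*

(1) *$(K,e)$ has a convex system of class $C^k$.*

(2) *$(K,e)$ has a half-convex system whose barrier is $C^k$ on $\operatorname{int}K$.*

(3) *$K$ satisfies the contact condition of order $k$.*

*In particular, every tame cone in $\mathbb R^3$ has a convex system of class $C^2$.*

*Proof.* Corollary 2.3 shows that (1) implies (2). The barrier of a half-convex system is convex, since on each compact subinterval of $(0,\infty)$ the function $-\ln$ agrees with a nonincreasing convex function on $\mathbb R$. So (2) implies (3) by Theorem 2.5.

Assume (3). Apply Lemma 3.3 to the bases $u,v$ and $u,-v$, and take the union. This is an admissible family whose top is at most $h$ and equals $h$ near $u$. By compactness of the unit circle, a finite union of such families has top $h$. Theorem 3.1 gives (1). □

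The planar construction can be iterated to treat the $p$-order cone $\mathcal K_p^n=\{(t,y)\mid t\ge\|y\|_p\}$ in any dimension.

**Theorem 3.5.** *Let $n\ge3$, $1<p<\infty$, and let $k\ge2$ be an integer. If $k<2p$ or $p$ is an integer, then $\mathcal K_p^n$ has a convex system of class $C^k$ with axis $(1,0)$. Otherwise no system for $\mathcal K^n_p$, with any axis and any rank, has a convex $C^k$ barrier.*

*Proof.* The line $(1,1,s,0,\dots,0)$ is tangent, with $g\asymp|s|^p$. The second assertion thus follows from Theorem 2.5(1).

Suppose that $k<2p$ or $p\in\mathbb N$. The planar norm $\|(a,b)\|_p$ is smooth off the coordinate axes, and on them its gap is $\asymp|s|^p$. So $\mathcal K_p^3$ is tame and satisfies the contact condition.

*Step 1: a planar family.* For each unit vector $u$ in the sector $|b|\le a$, Lemma 3.3 gives a good family with top $H_u\le\|\cdot\|_p$, and equality holds near $u$. The norm is strictly convex, so $H_u(0,\pm1)<1$ when $\varepsilon$ and $\delta$ in Lemma 3.2 are small. For $u\ne(1,0)$, the family is a single function, smooth off the origin. For $u=(1,0)$, all its members take the value $1$ at $u$.

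Take finitely many of these families to cover the sector, and add their mirror images under $a\mapsto-a$. Then replace each member $\vartheta$ by $M(\vartheta,\delta\|\cdot\|)$, with $\delta$ small. This preserves half-convexity by Lemma 2.1(2). It does not change the top, and near $(1,0)$ it does not change the members that are singular there.

We obtain a half-convex, mirror-invariant family $(\vartheta_\alpha)$ whose members are positive off the origin. Its top $\gamma$ satisfies
$$\gamma\le\|\cdot\|_p,\qquad\gamma(a,b)=\|(a,b)\|_p\ \text{ for }|b|\le a,\qquad\gamma(0,\pm1)<1.\tag{3.6}$$
For $a>0$ its power sums are $P_j(a,b)=a^jP_j(1,b/a)$, where $P_j(1,s)$ is smooth for $s\ne0$ and has the form (3.3). The operator $s\,\partial_s$ preserves this form. Hence every derivative $\partial_a^NP_j$ is $C^k$ on $a>0$.

*Step 2: iteration.* Write $y=(y_1,\dots,y_{n-1})$, and define families on $\mathbb R^{n-1}$ by
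$$\eta^{(1)}=\{M(y_1,\delta'\|y\|)\},\qquad\eta^{(i)}=\{\vartheta_\alpha(\xi(y),y_i)\mid\xi\in\eta^{(i-1)},\ \text{all }\alpha\}\quad(2\le i\le n-1).$$
All members are positive off the origin. The function $\sum_\alpha(\vartheta_\alpha(a,b)-t)_+$ is jointly convex and even in $a$, so it is nondecreasing for $a\ge0$. By Lemma 2.1(2) and induction, each $\eta^{(i)}$ is half-convex.

The power sums of $\eta^{(i)}$ are $\sum_\xi P_j(\xi(y),y_i)$. They are $C^k$ off the origin, by induction and Lemma 2.2 with $I=(0,\infty)$. So $\eta^{(n-1)}$ is admissible.

*Step 3: the top.* Since $\gamma$ is nondecreasing in $a\ge0$, the top of $\eta^{(n-1)}$ is $T(M(y_1,\delta'\|y\|),y)$, where
$$T(c,y)=\gamma(\cdots\gamma(\gamma(c,y_2),y_3)\cdots,y_{n-1}).$$
Let $\|y\|=1$. If $y_1\ge2\delta'$, the top is $T(y_1,y)$. By (3.6) it is at most $\|y\|_p$, with equality when $y_1=\max_i|y_i|$.

On the closed hemisphere $y_1\le0$ we have $T(0,y)<\|y\|_p$. Indeed, (3.6) gives a strict loss at the first nonzero entry among $y_2,\dots,y_{n-1}$, and $T(0,y)=0$ if there is none. Now $M(y_1,\delta')\le2\delta'$ whenever $y_1\le2\delta'$. For small $\delta'$, compactness shows that the top is below $\|y\|_p$ at all these points too.

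So for small $\delta'$ the top is at most $\|y\|_p$ everywhere, with equality where $y_1=\max_i|y_i|$. The union over all signed permutations of the coordinates is admissible with top $\|y\|_p$, and Theorem 3.1 applies. □

**Remark 3.6.** The systems from Theorem 3.1 come with a decomposition formula. For them, $\sum_i\lambda_i(x)^2=rt^2+c\|y\|^2$ with $c>0$. Take gradients with respect to this inner product. For each distinct spectral value $\mu$ of $x$, let $u_x^{(\mu)}$ be the gradient at $x$ of the sum of those $\lambda_i$ with $\lambda_i(x)=\mu$. It exists by Lemma 2.2. The $\lambda_i$ are Lipschitz, so for smooth $f$,
$$\nabla f^{\rm tr}(x)=\sum_\mu f'(\mu)\,u_x^{(\mu)} .$$
The choices $f(\tau)=\tau$ and $f(\tau)=\tau^2/2$ give $e=\sum_\mu u_x^{(\mu)}$ and $x=\sum_\mu\mu\,u_x^{(\mu)}$. We do not claim that these vectors are orthogonal.

## 4. Examples on both sides of the condition

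The three-dimensional cones below are tame for every axis, so only their singular rays need to be checked. Adding a multiple of $x$ to $d$, or rescaling $d$, does not change the order of the gap. There is thus one tangent half-line to examine on each side of each such ray.

**Example 4.1.** *The $p$-order cone, $1<p<\infty$, $p\ne2$.*

There is a tangent line with $g\asymp|s|^p$. By Theorem 2.5(3), no barrier (1.4) has a self-concordant positive multiple. By Corollary 2.3, a system of class $C^k$ must then have rank $r>k$. Together with Theorem 3.5, this shows that for an integer $p\ge3$ every finite class is attained, while $C^\infty$ is not.

**Example 4.2.** *The power cone $\{(a,b,c)\mid a,b\ge0,\ |c|\le a^\alpha b^{1-\alpha}\}$, with $0<\alpha<1$ and $\alpha\ne\frac12$.*

By symmetry assume $\alpha>\frac12$. The boundary is smooth away from the rays through $(0,1,0)$ and $(1,0,0)$. The lines $(0,1,s)$ and $(1,0,s)$ are tangent, with
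$$g\asymp|s|^{1/\alpha}\qquad\text{and}\qquad g\asymp|s|^{1/(1-\alpha)},$$
respectively. Since $1<1/\alpha<2<1/(1-\alpha)$, the contact condition holds exactly when $k<2/\alpha$. The best class of a convex system is therefore $C^3$ for $\alpha<\frac23$, and $C^2$ for $\alpha\ge\frac23$. In both cases Theorem 2.5(3) excludes self-concordance.

**Example 4.3.** *The exponential cone $\operatorname{cl}\{(a,b,c)\mid b>0,\ b\exp(a/b)\le c\}$.*

Its section by $c=1$ is given by $b\ge0$ and $a\le b\ln(1/b)$. The line $(s,0,1)$ is tangent, with
$$g(s)=0\quad(s\le0),\qquad g(s)\asymp\frac{s}{\ln(1/s)}\quad(s>0).$$
This gap is neither $o(|s|^{3/2})$ nor comparable to an integer power of $|s|$. A convex system of class $C^2$ exists by Theorem 3.4. By Theorem 2.5(1), no system has a convex $C^3$ barrier, and in particular none has a self-concordant one.

**Example 4.4.** *The cone $\{(t,y)\in\mathbb R^3\mid t\ge\max\{\|y\|_p+|y_2|,\,4|y_2|\}\}$, with $1<p<2$.*

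All singular rays are corners. At the four rays where $\|y\|_p=3|y_2|$, both sides are smooth up to the ray. At the two rays where $y_2=0$, the one-sided gaps are $\asymp s^p$. For $p<\frac32$, the best class of a convex system is therefore $C^2$. For $p\ge\frac32$, every finite class is attained. So part (ii) of the contact condition cannot be omitted.

## 5. Conclusion

The kink on the axis that appears in [13] is not an obstruction in itself. If the spectral values are half-convex and their power sums are $C^k$ off the axis, further spectral values make the system convex and of class $C^k$. The obstructions that persist at every rank lie on the boundary. We have determined them completely for tame cones in $\mathbb R^3$ and for the $p$-order cones in all dimensions.

For the cones in the table, a decomposition can supply convex penalty and barrier functions of class $C^2$. It cannot supply a self-concordant barrier of the form (1.4), as long as it has finitely many spectral values satisfying (1.3).

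Two questions remain open here. We have not determined the least rank needed for class $C^k$, and we have not characterized general cones of dimension four or more.

## References

[1] D. Alekseevsky, A. Kriegl, M. Losik and P. W. Michor, *Choosing roots of polynomials smoothly*, Israel J. Math. **105** (1998), 203–233.

[2] H. H. Bauschke, O. Güler, A. S. Lewis and H. S. Sendov, *Hyperbolic polynomials and convex analysis*, Canad. J. Math. **53** (2001), 470–488.

[3] Y.-L. Chang and J.-S. Chen, *Convexity of symmetric cone trace functions in Euclidean Jordan algebras*, J. Nonlinear Convex Anal. **14** (2013), 53–61.

[4] J.-S. Chen, T.-K. Liao and S.-H. Pan, *Using Schur Complement Theorem to prove convexity of some SOC-functions*, J. Nonlinear Convex Anal. **13** (2012), 421–431.

[5] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. **85** (1994), 19–56.

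[6] G. Glaeser, *Fonctions composées différentiables*, Ann. of Math. **77** (1963), 193–209.

[7] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22** (1997), 350–377.

[8] Y. Lu, C.-Y. Yang, J.-S. Chen and H.-D. Qi, *The decompositions with respect to two core non-symmetric cones*, J. Global Optim. **76** (2020), 155–188.

[9] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd edition, Springer, New York, 2011.

[10] X.-H. Miao, Y. Lu and J.-S. Chen, *From symmetric cone optimization to nonsymmetric cone optimization: spectral decomposition, nonsmooth analysis, and projections onto nonsymmetric cones*, Pac. J. Optim. **14** (2018), 399–419.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] A. Parusiński and A. Rainer, *Perturbation theory of polynomials and linear operators*, arXiv:2308.01299.

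[13] D.-W. Wu, Y.-L. Chang and Y.-C. R. Lin, *The convexity of circular cone trace functions*, Linear Nonlinear Anal. **5** (2019), 331–341.

[14] J.-C. Zhou and J.-S. Chen, *Properties of circular cone and spectral factorization associated with circular cone*, J. Nonlinear Convex Anal. **14** (2013), 807–816.
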